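# On Cluster Shapes That Can Be Recovered Without a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact cluster recovery with label queries when the clusters are realized by a concept class in $\mathbb R^m$. Axis-aligned boxes are known to be recoverable with $O(\log n)$ queries and no margin. We ask which other shapes have this property, for measurable classes closed under translations. For concepts of positive finite volume, we show that recoverability forces every concept to be, up to a null set, a union of separated convex polytopes whose facet directions lie in one finite set. For connected bodies this condition is also sufficient, and the coslicing dimension equals the number of directions. Every non-polyhedral class needs $\Omega(\gamma^{-(m-1)})$ queries at one-versus-all margin $\gamma$, and this exponent is tight for convex bodies. For classes closed under complement, which correspond to binary active learning, the only recoverable shapes are halfspaces, possibly with finitely many parallel bands, and periodic stripes. Finally, closure under rotations rules out every nontrivial measurable concept, fractal or not.

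## 1 Introduction

In active cluster recovery [1], an algorithm receives a set $X$ of $n$ points and must reconstruct a hidden partition of $X$ into $k$ clusters by querying few labels. Most algorithms that use $O(\log n)$ queries assume a margin between the clusters.

Bressan, Cesa-Bianchi, Lattanzi and Paudice [2, 3] examined whether a restriction on the *shape* of the clusters can replace the margin. Suppose that every cluster is the trace on $X$ of a concept from a class $\mathcal H$. They proved that $O(\log n)$ queries suffice exactly when the *coslicing dimension* $\operatorname{cosl}(\mathcal H)$ is finite. Their example of a finite value is the class of axis-aligned boxes, where it equals $2m$. In the other direction, they proved that it is infinite when $\mathcal H$ is closed under affine maps and *non-fractal*, meaning that some concept and its complement both contain a ball.

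Much lies between these two cases. Affine invariance is a strong requirement, whereas translation invariance only says that the data has no preferred origin. Even the translates of a single shape, which have just $m$ parameters, are covered by neither result. We therefore ask: *which translation-invariant classes can be recovered without a margin?* We obtain the following answers.

1. For concepts of positive finite volume, finite coslicing dimension forces a polyhedral structure with finitely many facet directions (Theorem 1). We assume no convexity, smoothness, or topological regularity. For connected bodies this gives a complete classification and an exact formula for the coslicing dimension (Corollary 1).

2. The cost of a small margin obeys a dichotomy (Theorem 2). For a class of convex bodies, either it is bounded, or it grows with $1/\gamma$ with exponent exactly $m-1$. The translates of any one body that is not a polytope already have the same exponent as the class of all convex bodies.

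3. For classes closed under complement, we determine all possible shapes, with no assumption on the volume (Theorem 3). Each shape depends on one linear function, and along it the shape is either periodic or a threshold with finitely many extra bands.

4. We strengthen the impossibility result of [2] by replacing affine maps with rigid motions, and the non-fractal assumption with positive measure (Theorem 4).

The third result also concerns pool-based active learning of binary classifiers. A class with infinite star number needs $\Omega(1/\varepsilon)$ labels to reach error $\varepsilon$ in the worst case [6]. Theorem 3 lists every shape that can occur in a translation-invariant class avoiding this bound.

**Additional related work.** Black et al. give tight query bounds for halfspaces with finitely many directions [4] and for partitions into boxes [5]. Our results are converses: under translation invariance, restrictions of this kind are unavoidable. Slicing was introduced by Kivinen [7]. A theorem of Atminas [8] on bipartite graphs decomposes any class of finite star number into finitely many threshold-like blocks, without describing their geometry. Sets whose translates have finite VC dimension are known to have some regularity [9, 10], but that hypothesis allows all semialgebraic sets.

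We borrow three ideas. Placing a small configuration where an inscribed ball approaches the boundary comes from [2, Theorem 5]. Inferring convexity from the distance to the boundary is classical, see for instance [11]. Comparing two iterated limits to study almost periodicity goes back to Grothendieck [12].

## 2 Preliminaries and notation

Unless stated otherwise $m\ge2$, and concepts are Lebesgue measurable subsets of $\mathbb R^m$. We write $\bar h$ for the complement of $h$, $\operatorname{vol}$ for Lebesgue measure, $B(c,r)$ for an open Euclidean ball, and $\phi$ for Euclidean diameter. A class $\mathcal H$ is *translation-invariant* if $h+t\in\mathcal H$ for all $h\in\mathcal H$ and $t\in\mathbb R^m$. A *body* is the closure of a nonempty, bounded, connected open set.

A clustering $(C_1,\dots,C_k)$ of $X$ is *realized* by $\mathcal H$ if each $C_i$ equals $X\cap h_i$ for some $h_i\in\mathcal H$. It has (Euclidean) *one-versus-all margin* $\gamma$ if $\operatorname{dist}(C_i,X\setminus C_i)>\gamma\,\phi(C_i)$ for all $i$. Algorithms may be randomized but must always return the correct clustering.

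The class $\mathcal H$ *slices* a finite set $X$ if $X\setminus\{x\}$ is the trace of a concept for every $x\in X$. It *coslices* $X$ if every singleton $\{x\}$ is a trace as well. The supremum of the sizes of cosliced sets is $\operatorname{cosl}(\mathcal H)$.

By [2, Theorem 4], $O(\operatorname{cosl}(\mathcal H)\,k\log k\log n)$ queries suffice with high probability. Conversely, if $X$ is cosliced and $x\in X$ is uniformly random, then recovering $(\{x\},X\setminus\{x\})$ takes at least $(|X|-1)/2$ queries in expectation.

A finite set or tuple is *$\gamma$-spread* if all its pairwise distances exceed $\gamma$ times its diameter. In that case the clusterings $(\{x\},X\setminus\{x\})$ have margin $\gamma$. It is in *convex position* if each of its points is the unique maximizer of some linear function. Both properties survive scaling and small perturbations.

## 3 Margin-free recovery of clusters of finite volume

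We first extract from a measurable set an open set that ignores null modifications.

**Definition 1** (Core). The *core* $G(h)$ is the union of all open balls $B$ with $\operatorname{vol}(B\setminus h)=0$. The concept $h$ is *solid* if $\operatorname{vol}(h\setminus G(h))=0$.

The core is a countable union of such balls, so $G(h)\setminus h$ is always null. A solid concept thus equals its core almost everywhere. A Cantor set of positive measure is not solid.

**Definition 2** (Polyhedral class). A class is *polyhedral with $D$ directions* if every concept is solid, every connected component of every core is an open convex polyhedron, and the facets of all these polyhedra have $D<\infty$ distinct outer unit normals in total.

**Theorem 1.** *Let $\mathcal H$ be a nonempty translation-invariant class of concepts of positive finite volume.*

*(a) If $\mathcal H$ is not polyhedral, then for every $\gamma\in(0,1/6]$ it coslices a $\gamma$-spread set of at least $(3\gamma)^{-(m-1)}$ points. In particular, $\operatorname{cosl}(\mathcal H)=\infty$.*

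*(b) If $\mathcal H$ is polyhedral with $D$ directions, then $\operatorname{cosl}(\mathcal H)\ge D$. Moreover, $\operatorname{cosl}(\mathcal H)=\infty$ unless the components of each core have pairwise disjoint closures.*

*(c) If $\mathcal H$ consists of closed convex polytopes with $D$ directions, then $\operatorname{cosl}(\mathcal H)=D$. If $\mathcal H$ consists of translated and positively scaled copies of finitely many shapes, each a finite union of disjoint closed convex polytopes, then $\operatorname{cosl}(\mathcal H)<\infty$.*

The core of a body is its interior, which is connected and dense in the body. Theorem 1 therefore gives:

**Corollary 1.** *A translation-invariant class of bodies is recoverable with $O(\log n)$ queries if and only if it consists of convex polytopes with finitely many facet directions in total. Its coslicing dimension is then the number of directions.*

For boxes we retrieve the value $2m$. In contrast, the translates of one disc, or of one L-shaped polygon, require $\Omega(n)$ queries already for two clusters. For arbitrary classes of disconnected concepts, we claim only that the conditions in (a) and (b) are necessary.

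**Remark.** Both assumptions on the volume are needed. Spherical surfaces slice at most $m+2$ points, because the lift $x\mapsto(x,|x|^2)$ makes a sliced set affinely independent. The translates of $\{y\ge x^2\}\subset\mathbb R^2$ coslice at most two points. Indeed, $(x,y)\mapsto(x,y-x^2)$ turns them into upper halfplanes. For three points ordered by abscissa, the two lines that isolate and exclude the middle point would have a difference with signs $+,-,+$, which is impossible.

### 3.1 Normals and the rolling ball lemma

A measurable set need not have tangent planes, so we define its normals through inscribed balls. A unit vector $u$ is a *normal* of an open set $G$ if $B(c,r)\subseteq G$ and $c+ru\notin G$ for some $c$ and $r>0$. The normals of a concept are those of its core.

We also need a form of slicing that tolerates perturbations. We say that $h$ *drops* the index $j$ from a tuple $\mathbf x=(x_1,\dots,x_n)$ if
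$$\operatorname{vol}\{t:\ x_j+t\notin h,\ \ x_i+t\in h\text{ for all }i\ne j\}>0 .$$
If every index is dropped by some concept of a translation-invariant class, then the class slices $\{x_1,\dots,x_n\}$.

**Lemma 1.** *Let $h$ be any concept, with core $G$.*

*(i) The set of tuples from which $h$ drops $j$ is open.*

*(ii) If some $t$ satisfies $x_j+t\notin G$ and $x_i+t\in G$ for all $i\neq j$, then $h$ drops $j$ from $\mathbf x$.*

*(iii) If $x_j$ is the unique maximizer in $\mathbf x$ of $\langle u,\cdot\rangle$ for a normal $u$ of $h$, then $h$ drops $j$ from $\varepsilon\mathbf x$ for all small $\varepsilon>0$.*

*(iv) If $h$ is not solid, then for every $n$ there is $\delta>0$ such that the tuples from which $h$ drops every index are dense in $B(0,\delta)^n$.*

Thus concepts that are not solid slice large sets, and so do classes with many normals. It does not matter how tightly those normals are packed.

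**Lemma 2.** *Let $U$ be an infinite set of unit vectors and let $\gamma\in(0,1/6]$. There is a $\gamma$-spread tuple of at least $(3\gamma)^{-(m-1)}$ points, each of which is the unique maximizer of $\langle u,\cdot\rangle$ for some $u\in U$.*

It remains to understand open sets with few normals.

**Lemma 3** (Rolling ball lemma). *If an open set $G\subsetneq\mathbb R^m$ has finitely many normals, then each component of $G$ is a convex polyhedron whose facet normals are normals of $G$.*

*Sketch of the proof.* Along a segment in $G$, the slope of the distance to the complement cannot jump upward. It takes finitely many values, so it cannot increase at all. The distance is therefore concave along segments, and this forces each component to be convex. ∎

These lemmas yield large sliced sets in convex position. To coslice such a set, we move it onto a lattice, where a suitable translate of a concept of finite volume contains only finitely many points. Complete proofs of all statements are in the appendix.

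## 4 The price of the margin

Under margin $\gamma$, the bound of [2, Theorem 5] is $O((1+4/\gamma)^m\,k\log k\log n)$ queries. One might expect a spectrum of smaller exponents for bodies that are close to polytopes, such as bodies with a rapidly converging sequence of facets. In fact only two exponents occur, $0$ and $m-1$.

**Theorem 2.** *Let $\mathcal H$ be a translation-invariant class of convex bodies.*

*(a) If $\mathcal H$ is polyhedral with $D$ directions, every clustering realized by $\mathcal H$ can be recovered with $kD(1+\ln n)$ expected queries.*

*(b) Otherwise, for every $\gamma\in(0,1/6]$, the clusterings realized by $\mathcal H$ with margin $\gamma$ can be recovered with*
$$2km\,(2+2/\gamma)^{m-1}(1+\ln n)$$
*expected queries. Every algorithm makes at least $\frac12\big((3\gamma)^{-(m-1)}-1\big)$ expected queries on some such instance with $k=2$.*

*Sketch of the proof.* The lower bound is Theorem 1(a). For the upper bounds it suffices to bound the size of sliced sets. In case (b) these are $\gamma$-spread and in convex position, so they pack into a shell around their convex hull. ∎

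## 5 Concepts of infinite volume

The parabola shows that concepts of infinite volume can be recoverable without being polyhedral. Either of two further symmetries excludes such examples.

### 5.1 Complements: halfspaces and stripes

If $\mathcal H$ is closed under complement, slicing and coslicing coincide. This case captures binary classification. Recall that a *star* is a set of points together with a central concept and, for each point, a concept that differs from the center at that point of the set only [6]. At least half of the points of a star have the same central label, and they are sliced by the class or by its complements. Conversely, a sliced set minus one point is a star. So a class has finite star number exactly when its closure under complement has finite coslicing dimension.

**Definition 3.** A *step set* is a set $A\subset\mathbb R$ whose indicator is locally constant outside a nonempty locally finite set of *jumps*, and changes value across each jump. For a unit vector $u$, the concept $\{x:\langle u,x\rangle\in A\}$ is a *banded halfspace* if the number of jumps is finite and odd. It is a set of *periodic stripes* if $A$ is periodic. Its *axis* is the pair $\pm u$.

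**Theorem 3.** *Let $\mathcal H$ be translation-invariant and closed under complement. If $\operatorname{cosl}(\mathcal H)<\infty$, then up to a null set every concept is $\emptyset$, $\mathbb R^m$, a banded halfspace, or a set of periodic stripes. At most $\operatorname{cosl}(\mathcal H)/2$ axes occur. Conversely, the translates of finitely many such shapes and of their complements form a class of finite coslicing dimension.*

*Sketch of the proof.* Call $p-z,p,p+z$ alternating if its labels are $0,1,0$ or $1,0,1$. Alternating triples at infinitely many small scales combine into large sliced sets. The polyhedra of Lemma 3 thus have no corners, which reduces the problem to a step set on the line. If there are infinitely many jumps, a double limit argument produces almost periods. These cannot be the differences of alternating triples either, and this turns an almost period into an exact one. ∎

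### 5.2 Rotations, and the non-fractal assumption

**Theorem 4.** *Let $\mathcal H$ be closed under translations and rotations, and suppose that $h$ and $\bar h$ both have positive measure for some $h\in\mathcal H$. Then for every $\gamma\in(0,1/6]$, the class $\mathcal H$ coslices a $\gamma$-spread set of at least $(3\gamma)^{-(m-1)}$ points.*

Spherical surfaces show that the measure assumption cannot be removed. For concepts of finite volume, we can say exactly which linear symmetries are affordable.

**Corollary 2.** *Let $\Gamma$ be a group of invertible linear maps of $\mathbb R^m$. There is a nonempty class of concepts of positive finite volume, invariant under $\Gamma$ and translations, with finite coslicing dimension, if and only if a finite-index subgroup of $\Gamma$ is diagonal in some basis.*

Up to finite index, then, no such class has more symmetry than boxes.

# APPENDIX

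## A Proof of Lemma 1

(i) Restrict $t$ to a ball in which the set of good translations has positive measure. That measure is continuous in $\mathbf x$, since translation is continuous in $L^1_{\rm loc}$.

(ii) For almost every $t'$ in a small ball around $t$, we have $x_i+t'\in h$ for all $i\ne j$. Since $x_j+t\notin G$, we have $x_j+t'\notin h$ on a subset of that ball of positive measure.

(iii) Let $B(c,r)\subseteq G$ and $c+ru\notin G$, and put $t=c+ru-\varepsilon x_j$. For $i\neq j$ and small $\varepsilon$,
$$|\varepsilon x_i+t-c|^2=r^2+2r\varepsilon\langle u,x_i-x_j\rangle+\varepsilon^2|x_i-x_j|^2<r^2 .$$
Now apply (ii).

(iv) Take a bounded set $E\subseteq h\setminus G$ of positive measure. By continuity of translation, there is $\delta>0$ such that $T=\bigcap_i(E-x_i)$ has positive measure for every $\mathbf x\in B(0,\delta)^n$. Fix such a tuple, an index $j$, and $\eta>0$. By Fubini's theorem,
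$$\int_{B(0,\eta)}\operatorname{vol}\{t\in T:x_j+z+t\notin h\}\,dz=\int_T\operatorname{vol}\big(B(x_j+t,\eta)\setminus h\big)\,dt .$$
The integrand on the right is positive, because $x_j+t\notin G$. Hence $h$ drops $j$ after $x_j$ is moved by less than $\eta$. Together with (i), this shows that the tuples from which $h$ drops $j$ form a dense open subset of $B(0,\delta)^n$. Intersect these sets over $j$. ∎

## B Proof of Lemma 2

After a rotation, $(1,0,\dots,0)$ is an accumulation point of $U$. So $U$ contains positive multiples of vectors $(1,w)$, along a sequence of nonzero $w\in\mathbb R^{m-1}$ with $w\to0$ and $w/|w|\to e$ for some unit vector $e$.

Let $y_1,\dots,y_n$ be a maximal subset of the unit ball of $\mathbb R^{m-1}$ with pairwise distances at least $3\gamma$. The balls of radius $3\gamma$ around these points cover the unit ball, so $n\ge(3\gamma)^{-(m-1)}$. After rotating and reordering the $y_i$, there is $c>0$ with $\langle e,y_i-y_j\rangle\ge3c$ whenever $i<j$.

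Choose $w_1,\dots,w_n$ from the sequence so that
$$\big|w_i/|w_i|-e\big|\le c/2,\qquad c|w_1|<1,\qquad(2+c)|w_{i+1}|<c|w_i| ,$$
and set $x_i=(-c|w_i|,y_i)$. These points have pairwise distances at least $3\gamma$ and diameter less than $3$, so they are $\gamma$-spread. Moreover,
$$\langle(1,w_i),x_i-x_j\rangle=\langle w_i,y_i-y_j\rangle-c|w_i|+c|w_j| .$$
For $j>i$ the first term is at least $2c|w_i|$, so the expression is positive. For $j<i$ the expression is at least $c|w_j|-(2+c)|w_i|>0$. Thus $x_i$ is the unique maximizer in direction $(1,w_i)$. ∎

## C Proof of Lemma 3

Let $f(x)=\operatorname{dist}(x,\mathbb R^m\setminus G)$. For $x\in G$, let $U_x$ be the set of unit vectors $u$ with $x+f(x)u\notin G$. This is a nonempty set of normals. For $u\in U_x$ and any $y$, the inequality $\sqrt{a^2+b}\le a+b/(2a)$ gives
$$f(y)\le|x+f(x)u-y|\le f(x)-\langle u,y-x\rangle+\frac{|y-x|^2}{2f(x)} .\tag{1}$$

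**Step 1: removing the quadratic term.** We claim that, whenever $[x,y]\subset G$ and $u\in U_x$,
$$f(y)\le f(x)-\langle u,y-x\rangle .\tag{2}$$
Put $v=y-x$ and $F(\tau)=f(x+\tau v)$ for $\tau\in[0,1]$. Choose $u_\tau\in U_{x+\tau v}$ with $u_0=u$, and let $g(\tau)=-\langle u_\tau,v\rangle$. Since $F$ is bounded away from zero, (1) gives a constant $K$ such that, for all $\tau,\tau'$,
$$F(\tau')\le F(\tau)+g(\tau)(\tau'-\tau)+K(\tau'-\tau)^2 .\tag{3}$$
Adding (3) to the same inequality with $\tau,\tau'$ exchanged yields $g(\tau')\le g(\tau)+2K(\tau'-\tau)$ for $\tau<\tau'$. As $g$ takes finitely many values, $g(\tau')\le g(\tau)$ whenever $\tau'-\tau$ is small enough. Hence $g$ is nonincreasing. Summing (3) over a grid of step $1/N$ gives $F(1)\le F(0)+g(0)+K/N$, and (2) follows.

**Step 2: convexity.** Suppose that $w\in[x,y]\subset G$ and $u\in U_w$. One of $\langle u,x-w\rangle$ and $\langle u,y-w\rangle$ is nonnegative, so (2) gives $f(w)\ge\min\{f(x),f(y)\}$.

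Let $P$ be a component of $G$. The set of pairs $(x,y)\in P\times P$ with $[x,y]\subset G$ is nonempty and open. It is also closed in $P\times P$, because the last inequality passes to limits. Since $P\times P$ is connected, $P$ is convex.

**Step 3: the facets.** Let $U_P=\bigcup_{x\in P}U_x$, and let $b_u=\sup_{y\in P}\langle u,y\rangle$. For $x\in P$ and $u\in U_x$, inequality (2) and the inclusion $B(x,f(x))\subseteq P$ give $b_u=\langle u,x\rangle+f(x)$. Therefore
$$P\subseteq P':=\{y:\langle u,y\rangle<b_u\text{ for all }u\in U_P\},$$
and $f(x)\ge\min_{u\in U_P}(b_u-\langle u,x\rangle)$ on $P$. By continuity this inequality holds on $\partial P$, where $f=0$. So the connected set $P'$ does not meet $\partial P$, and $P=P'$. ∎

## D Proof of Theorem 1

The assumption on the volume enters through the following lemma.

**Lemma 4.** *Let $\mathcal H$ be as in Theorem 1. Let $\mathbf x$ be a tuple in convex position, each index of which is dropped by some concept of $\mathcal H$. Then there are tuples arbitrarily close to $\mathbf x$ that are cosliced by $\mathcal H$.*

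*Proof.* By Lemma 1(i), we may perturb $\mathbf x$ to have rational coordinates while keeping both hypotheses. The resulting set $X$ is sliced, and lies in a lattice $\Lambda=q^{-1}\mathbb Z^m$. For any $h\in\mathcal H$,
$$\int_{[0,1/q)^m}|(h-t)\cap\Lambda|\,dt=\operatorname{vol}(h)\in(0,\infty).$$
So $S=(h-t)\cap\Lambda$ is finite and nonempty for some $t$.

Given $x\in X$, let $\langle u,\cdot\rangle$ be uniquely maximized on $X$ at $x$, and let $s$ minimize it on $S$. The concept $h-t-s+x$ meets $\Lambda$ in $S-s+x$. This set contains $x$ and lies in $\{y:\langle u,y\rangle\ge\langle u,x\rangle\}$. Its trace on $X$ is therefore $\{x\}$. ∎

**Part (a).** By Lemma 3, either the concepts have infinitely many normals in total, or some concept is not solid. In the first case, apply Lemma 2 to the set of normals and shrink the tuple using Lemma 1(iii). In the second case, apply Lemma 2 to the whole unit sphere, shrink the tuple, and perturb it using Lemma 1(iv). Either way we obtain a $\gamma$-spread tuple of the required size that satisfies the hypotheses of Lemma 4.

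**Part (b).** Let $u_1,\dots,u_D$ be the facet directions. Each is a normal of some concept, as witnessed by a small ball tangent to the facet at a relative interior point. In the tuple $(u_1,\dots,u_D)$, the point $u_j$ uniquely maximizes $\langle u_j,\cdot\rangle$. Lemmas 1(iii) and 4 give $\operatorname{cosl}(\mathcal H)\ge D$.

Now suppose that two components $P,Q$ of a core $G(h)$ have a common boundary point, which we take to be the origin. Near the origin they coincide with disjoint open convex cones $K_P,K_Q$. Pick $v\in K_P$ and $q\in K_Q$. The ray $q+\tau v$ starts in $K_Q$ and eventually lies in $K_P$. After rescaling $v$, there is $\lambda>1$ such that the ray is in $K_Q$ for $0\le\tau<1$, on $\partial K_Q$ for $\tau=1$, and in $K_P$ for $\tau\ge\lambda$.

For any $n$ and small $\varepsilon>0$, put $x_i=\varepsilon\lambda^iv$ and $t_j=\varepsilon\lambda^jq$ for $i,j\in[n]$. The point
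$$x_i+t_j=\varepsilon\lambda^j(q+\lambda^{i-j}v)$$
lies in $Q$ if $i<j$, and in $P$ if $i>j$. If $i=j$ it lies on $\partial Q$, hence outside $G(h)$. By Lemma 1(ii), $h$ drops every index. By Lemma 1(i), this remains true after bending the collinear tuple slightly onto a parabola. Lemma 4 gives $\operatorname{cosl}(\mathcal H)\ge n$.

**Part (c).** If a polytope contains $X\setminus\{x\}$ but not $x$, then $x$ is the unique maximizer on $X$ in one of its facet directions. Distinct points need distinct directions, so a sliced set has at most $D$ points. With (b), this proves the first claim.

For the second claim it suffices to treat one shape $A$, since a set sliced by a finite union of classes splits into sets sliced by each class. Suppose that the polytopes of $A$ have $D$ directions and lie at mutual distance at least $\eta\,\phi(A)$, with $\eta>0$. Let $X$ be sliced, and let $a,b\in X$ realize its diameter. Partition $X\setminus\{a,b\}$ into groups of diameter less than $\eta\,\phi(X)$, using a number of groups bounded in terms of $m$ and $\eta$.

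Let $x$ belong to a group $Y$. The copy of $A$ with trace $X\setminus\{x\}$ contains $a$ and $b$, so its diameter is at least $\phi(X)$. Hence $Y\setminus\{x\}$ lies in a single one of its polytopes. As before, $|Y|\le D$, and so $|X|$ is bounded. ∎

## E Proof of Theorem 2

We use the standard random-order algorithm, analyzed as in [5]. Suppose that all clusters belong to a known family $H$ of subsets of $X$ that slices no set of more than $s$ points. Scan $X$ in uniformly random order. Give label $i$ to the current point if it belongs to every member of $H$ that contains the earlier points of $C_i$. If there is no such $i$, query the point.

All inferred labels are correct, since $C_i\in H$. Condition on the set $S$ of the first $t$ points of $C_i$. The last of them, $x$, is queried only if some member of $H$ contains $S\setminus\{x\}$ but not $x$. The points of $S$ with this property form a sliced set, so the probability of a query is at most $s/t$. The expected total is at most $ks(1+\ln n)$.

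Part (a) follows, because the proof of Theorem 1(c) gives $s\le D$.

For (b), let $H$ consist of the traces $C$ of concepts on $X$ with $\operatorname{dist}(C,X\setminus C)>\gamma\phi(C)$. Let $S$ be sliced by $H$ with $|S|\ge3$, scaled so that $\phi(S)=|a-b|=1$ for some $a,b\in S$. For $x\in S\setminus\{a,b\}$, the member of $H$ that excludes $x$ contains $a$ and $b$. Hence $\operatorname{dist}(x,S\setminus\{x\})>\gamma$, and $S$ is $\gamma$-spread.

Since the concepts are convex, each $x\in S$ is a vertex of $K=\operatorname{conv}(S)$. Let $u_x$ be an outer unit normal of $K$ at $x$. We have $\langle x-y,u_x-u_y\rangle\ge0$, so the balls $B(x+\frac\gamma2u_x,\frac\gamma2)$ are disjoint. They lie in the shell $(K+B(0,\gamma))\setminus K$. By Steiner's formula and the monotonicity of intrinsic volumes, the volume of this shell is at most that of the corresponding shell of a unit ball. Thus
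$$|S|\le(2/\gamma)^m\big((1+\gamma)^m-1\big)\le2m(2+2/\gamma)^{m-1}.$$
The lower bound follows from Theorem 1(a) and Section 2. ∎

## F Proof of Theorem 3

**Preliminaries.** Consider a set $h$, in any dimension including one, such that $h$ and $\bar h$ are solid. Put $G_1=G(h)$ and $G_0=G(\bar h)$. These sets are disjoint and their union has full measure. Every point outside $G_a$ is a limit of points of $G_{1-a}$.

An *array* of size $n$ consists of a label $a$ and points $x_i,t_j$, for $i,j\in[n]$, such that $x_i+t_j\in G_a$ exactly when $i\ne j$. A vector $z$ is *alternating* if $p\pm z\in G_a$ and $p\in G_{1-a}$ for some $p$ and $a$. A sequence $(z_j)$ is *quiet* if:

- for every $a$ and $t\in G_a$, we have $t+z_j\in G_a$ for all large $j$;
- for every ball $B$, we have $\sup_p|\operatorname{vol}(h\cap(B+p+z_j))-\operatorname{vol}(h\cap(B+p))|\to0$.

Every sequence tending to zero is quiet.

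**Lemma 5.** *If there is a quiet sequence of alternating vectors, then there are arbitrarily large arrays.*

*Proof.* After passing to a subsequence and possibly exchanging the labels, we have $p_j\in G_1$ and $p_j\pm z_j\in G_0$. Put $q_j=p_j-z_j$. By the first property of quiet sequences, we can thin the sequence so that $x=z_j$ satisfies
$$p_j+x\in G_0,\quad q_j+x\in G_1,\qquad p_l+x\in G_1,\quad q_l+x\in G_0\quad\text{for all }l<j.\tag{4}$$
Then (4) holds for all $x$ in some ball $B_j$. Define
$$E^1_{jl}=\{x\in B_j:p_l+x\in G_1\},\qquad E^0_{jl}=\{x\in B_j:q_l+x\in G_0\}.$$
Since $p_l=q_l+z_l$, the second property gives $\operatorname{vol}(E^1_{jl})+\operatorname{vol}(E^0_{jl})\to\operatorname{vol}(B_j)$ as $l\to\infty$.

We select indices recursively, starting from $I=\mathbb N$. Select $j=\min I$. For some label $a_j$ we have $\limsup_{l\in I}\operatorname{vol}(E^{a_j}_{jl})>0$. By the reverse Fatou lemma, some $x_j\in B_j$ lies in $E^{a_j}_{jl}$ for infinitely many $l\in I$ with $l>j$. Replace $I$ by the set of those $l$, and continue.

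Infinitely many selected indices have the same label, and we keep only those. If the label is $1$, then (4) and the selection show that $x_j+p_l\in G_1$ exactly when $j\neq l$. If it is $0$, then $x_j+q_l\in G_0$ exactly when $j\ne l$. ∎

Now assume that $\operatorname{cosl}(\mathcal H)<\infty$. Since sliced sets are cosliced, Lemma 1(iv) shows that every concept is solid. Lemma 1(iii), applied to a tuple of distinct normals, shows that there are at most $\operatorname{cosl}(\mathcal H)$ normals in total. Each axis contributes two normals, which gives the bound on the axes.

Fix $h\in\mathcal H$ such that neither $h$ nor $\bar h$ is null. By Lemma 1(ii), **its arrays have bounded size**.

**Step 1: reduction to a step set.** By Lemma 5, there is $\delta\in(0,1]$ such that no vector of length less than $\delta$ is alternating. By Lemma 3, every component $P$ of $G_a$ is a convex polyhedron.

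There are no $b,b'\in\partial P$ with $|b-b'|<\delta$ and midpoint in $P$. Otherwise, moving $b$ and $b'$ slightly into $G_{1-a}$ would produce a short alternating vector. In particular no two facets of $P$ meet, so $P$ is a halfspace or a slab. For the same reason, its width is at least $\delta$.

The components of $G_0$ and $G_1$ are pairwise disjoint, hence parallel, and their union is dense. Adjacent components have different labels, since otherwise their common hyperplane would belong to the core. So $h$ equals $\{x:\langle u,x\rangle\in A\}$ almost everywhere, for a step set $A$ whose set $J$ of jumps is $\delta$-separated.

From now on we work on the line. Let $\chi$ be the indicator of $A$, and let $G_1,G_0$ be the cores of $A$ and its complement. Their arrays lift to $\mathbb R^m$ along $u$, so they have bounded size.

Suppose that $J$ is finite and of even size. Then both ends of the line have the same label $a$. For $p\in G_{1-a}$ and large $T$, the points $x_i=iT$ and $t_j=p-jT$ form arrays of any size, a contradiction. Hence a finite $J$ gives a banded halfspace. We now assume that $J$ is infinite and prove periodicity.

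**Step 2: one of the two labels has bounded runs.** Suppose that $G_a$ contains arbitrarily long intervals, and let $E_r=\{x:[x-r,x+r]\subset G_a\}$.

We claim that $E_r+E_r\subseteq G_a$ for some $r>0$. Otherwise, choose recursively $x_j,t_j\in E_{r_j}$ with $x_j+t_j\notin G_a$, where $r_j$ exceeds all earlier $|x_i|$ and $|t_i|$. These points form arrays of any size.

If $x,t\in E_{2r}$ and $|y|\le2r$, then $x+y/2$ and $t+y/2$ lie in $E_r$, so $x+t+y\in G_a$. Thus $E_{2r}$ is closed under addition. It contains a nondegenerate interval, and therefore a half-line. If this held for both labels, $J$ would be finite.

**Step 3: local convergence of translates is uniform.** Let $\mathcal S$ be the space of $\{0,1\}$-valued step functions with $\delta$-separated jumps, constants included, with the metrizable topology of $L^1_{\rm loc}$. It is compact by Helly's selection theorem. If $\omega_j\to\omega$ in $\mathcal S$ and $y$ is not a jump of $\omega$, then the separation of the jumps implies that $\omega_j$ equals $\omega(y)$ near $y$ for all large $j$. Define the metric
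$$\Delta(\omega,\omega')=\sup_p\int_p^{p+1}|\omega-\omega'| .$$
We claim that $\chi(\cdot+t_j)\to\omega$ in $\mathcal S$ implies $\Delta(\chi(\cdot+t_j),\omega)\to0$.

Suppose not. Along a subsequence, there are $\varepsilon>0$ and points $x_j$ such that, writing $\chi_{ij}=\chi(\cdot+x_i+t_j)$,
$$\int_0^1|\chi_{jj}-\omega(\cdot+x_j)|\ge\varepsilon .$$
By compactness and a diagonal argument, we may assume that the following limits exist:
$$M=\lim_j\chi_{jj},\qquad L=\lim_j\lim_i\chi_{ij},\qquad R=\lim_i\lim_j\chi_{ij}=\lim_i\omega(\cdot+x_i).$$
Then $M\ne R$. After further thinning, $\chi_{ij}\to L$ as $i>j\to\infty$, and $\chi_{ij}\to R$ as $j>i\to\infty$.

*Case 1: $L=R$.* Choose $y$, a jump of neither $M$ nor $R$, with $M(y)\neq R(y)$. For large indices, the points $x_i+y$ and $t_j$ form arrays of any size.

*Case 2: $L\ne R$.* By Step 2, $L$ and $R$ are not both constant. So at some point $y$, one of them has a jump while the other has no jump in the same direction. Exchanging the roles of $(x_i)$ and $(t_j)$ if necessary, assume that the jump belongs to $L$. Then there are a sign $\sigma$ and a label $a$ such that, for all small $\xi>0$,
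$$L(y+\sigma\xi)=a,\qquad L(y-\sigma\xi)=1-a,\qquad R(y-\sigma\xi)=a .$$
Given $n$, choose $\eta>0$ small and then $N$ large. For $i,j\in[n]$, put
$$x'_i=x_{N+2i+1}+y+\sigma(2i-1)\eta,\qquad t'_j=t_{N+2j}-2\sigma j\eta .$$
Let $y_{ij}=y+\sigma(2(i-j)-1)\eta$. Near $x'_i+t'_j$, the function $\chi$ equals $L(y_{ij})$ if $i\ge j$, and $R(y_{ij})$ if $i<j$. This value is $a$ exactly when $i\ne j$, so we have an array of size $n$.

Both cases are impossible, which proves the claim.

**Step 4: from almost periods to a period.** Put $\|z\|_*=\Delta(\chi(\cdot+z),\chi)$. This function is even and subadditive, and $\|z\|_*\le3|z|/\delta$ for $|z|\le1$. We record three facts.

1. There are $z\ge1$ with $\|z\|_*$ arbitrarily small. Indeed, take a convergent subsequence of the integer translates of $\chi$, apply Step 3, and consider consecutive differences.

2. There is $\varepsilon_0>0$ such that no $z$ with $\|z\|_*<\varepsilon_0$ is alternating. This follows from Lemma 5, since every sequence with $\|z_j\|_*\to0$ is quiet.

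3. If $\|z\|_*<\delta/2$ and $p\in J$, there is a jump in the same direction as $p$ within distance $\|z\|_*$ of $p+z$. Otherwise there is none within some distance $\eta\in(\|z\|_*,\delta/2)$. Then $\chi(\cdot+z)$ and $\chi$ differ on all of $(p-\eta,p)$ or on all of $(p,p+\eta)$, contradicting $\eta>\|z\|_*$.

Fix $\varepsilon_1\in(0,\delta/2)$ with $(1+3/\delta)\varepsilon_1<\varepsilon_0$. We claim that
$$\|z\|_*<\varepsilon_1\ \text{ and }\ p,\,p+z\in J\quad\Longrightarrow\quad p+\mathbb Zz\subseteq J.\tag{5}$$
By fact 3, the jumps $p$ and $p+z$ have the same direction, and there is a third jump in that direction at $p-z+\eta$, with $|\eta|<\varepsilon_1$. Suppose that $\eta\neq0$, and put $\xi=\eta/4$. The points
$$p-z+3\xi,\qquad p+\xi,\qquad p+z-\xi$$
form an arithmetic progression, with offsets $-\xi,\xi,-\xi$ from the three jumps. So $z-2\xi$ is alternating, although $\|z-2\xi\|_*<\varepsilon_0$. This contradicts fact 2, so $p-z\in J$. Iterating with $z$ and with $-z$ proves (5).

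By fact 1, choose $z\ge1$ with $(1+3/\delta)\|z\|_*<\varepsilon_1$. For each $p\in J$, fact 3 gives $z_p$ with $|z_p-z|\le\|z\|_*$ and $p+z_p\in J$. Then $\|z_p\|_*<\varepsilon_1$, so $p+\mathbb Zz_p\subseteq J$ by (5).

Suppose that $z_p\ne z_q$ for some $p,q\in J$. The differences $(p+lz_p)-(q+lz_q)$, for $l\in\mathbb Z$, form an arithmetic progression whose step is nonzero and smaller than $\delta$ in absolute value. One of them lies in $(0,\delta)$, contradicting the separation of $J$. Hence all $z_p$ equal one number $\tau>0$. Translation by $\tau$ preserves $J$ and the directions of the jumps, so $A$ is periodic up to its values on $J$.

**The converse.** It suffices to treat one shape, and to work with projections on its axis. Let $\delta>0$ be a lower bound on the distance between jumps. Every translate of $A$ or $\bar A$ is monotone on an interval of length $\delta/2$, so such an interval contains at most two points of a sliced set. If $A$ has period $\tau$, the same holds modulo $\tau$, which bounds the size of sliced sets.

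Suppose instead that $A$ has an odd number of jumps, all within an interval of length $\tau$. Consider three points with consecutive gaps greater than $\tau$. If the label of the middle point differed from both others, that point would lie in the translated interval of jumps. The outer points would then lie on opposite sides of the interval and have different labels, a contradiction. So a sliced set is covered by two intervals of length $\tau$, and its size is again bounded. ∎

## G Proof of Theorem 4

Let $\mathbf x$ be the tuple given by Lemma 2 for the whole unit sphere. For $g\in\{h,\bar h\}$, let $\Omega_g$ be the set of tuples each of whose indices is dropped by some rotation of $g$. It is open by Lemma 1(i).

If $g$ is solid, its core is neither empty nor $\mathbb R^m$, so it has a normal. Every unit vector is then a normal of some rotation of $g$, and Lemma 1(iii) gives $\varepsilon\mathbf x\in\Omega_g$ for all small $\varepsilon$. If $g$ is not solid, $\Omega_g$ is dense near the zero tuple by Lemma 1(iv).

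In either case, for small $\varepsilon$, the set $\Omega_g$ is open and dense in a neighborhood of $\varepsilon\mathbf x$. Hence $\Omega_h\cap\Omega_{\bar h}$ contains a $\gamma$-spread tuple. On this tuple, rigid copies of $h$ realize every complement of a singleton and every singleton. ∎

## H Proof of Corollary 2

Suppose that such a class exists. By Theorem 1 it is polyhedral. Its finite set $U$ of facet directions spans $\mathbb R^m$, since its polyhedra have finite volume. Each $g\in\Gamma$ permutes $U$ by $u\mapsto g^{-\top}u/|g^{-\top}u|$, and the kernel of this action has finite index. For $g$ in the kernel, $g^{-\top}$ is diagonal in a fixed basis drawn from $U$, so $g$ is diagonal in the dual basis.

Conversely, suppose that a subgroup of finite index $r$ is diagonal in some basis. It preserves the class of boxes aligned with that basis. The images of these boxes under $\Gamma$ form an invariant class of polytopes with at most $2mr$ directions, and Theorem 1(c) applies. ∎
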